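\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\conv}{conv}
\newcommand{\e}{\varepsilon}
\newcommand{\A}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cU}{\mathcal U}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\g}{\mathfrak g}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fh}{\mathfrak h}
\newcommand{\ii}{\mathfrak i}
\newcommand{\fj}{\mathfrak j}
\newcommand{\li}{\mathfrak l}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fn}{\mathfrak n}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fq}{\mathfrak q}
\newcommand{\fs}{\mathfrak s}
\newcommand{\sll}{\mathfrak{sl}}
\newcommand{\spp}{\mathfrak{sp}}
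\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}

\title{Good Lie brackets for coupled harmonic oscillators:\\ a small-time controllability criterion under confinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider left-invariant systems with unbounded controls on closed connected subgroups of $Sp_{2d}(\R)\ltimes H_d(\R)$, that is, controlled Hamiltonians of degree at most two. If the quadratic part is positive definite for one value of the control, we give a necessary and sufficient condition for small-time controllability; if the global phase is also controlled, we find all good Lie brackets. For a positive definite kinetic energy, controlled potentials and a controlled phase, we compute the attainable set at every time. We deduce a classification of all small-time controllable left-invariant control-affine systems on $SL_2(\R)\ltimes H_d(\R)$, where Agrachev, Kazandjian and Pozzoli had treated one system. We also show that one suitable scalar control reaches every element of $Sp_{2d}(\R)\ltimes H_d(\R)$ in any prescribed positive time. The results apply to the corresponding Schr\"odinger and Liouville equations.
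\end{abstract}

\section{Introduction}
\subsection{The model}
Let $\fj$ be the Lie algebra of real polynomials of degree at most two in $z=(q,p)\in\R^{2d}$, with the Poisson bracket
\[
[f,h]=\partial_pf\cdot\partial_qh-\partial_qf\cdot\partial_ph .
\]
The quadratic forms make up $\spp_{2d}$, the affine functions make up the Heisenberg algebra $\fh_d$, and $\fj=\spp_{2d}\ltimes\fh_d$. The centre is spanned by the constant function $\one$, which generates global phases. We write $\bar f$ for the quadratic part of $f$, $\vec f(z)=M_fz+\vec f(0)$ for its Hamiltonian vector field and $\phi_f^t$ for its flow.

Throughout, $J$ is $Sp_{2d}(\R)\ltimes H_d(\R)$ or one of its connected finite covers. We have $\Ad_{e^{tf}}h=h\circ\phi^t_f$. Let $G$ be a closed connected subgroup of $J$, with Lie algebra $\g$. Our object is the system
\begin{equation}\label{eq:sys}
\dot g(t)=g(t)\Big(a+\sum_{i=1}^ku_i(t)b_i\Big),\qquad g(0)=\mathrm{id},\qquad a,b_1,\dots,b_k\in\g,
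\end{equation}
with piecewise constant real controls, subject to no bound. Denote by $\A_T$ the set of points reached at time $T$, and by $\A_{\le T}$ the set of those reached at some time in $[0,T]$.

\begin{defi}
System \eqref{eq:sys} is \textbf{small-time controllable} if $\A_{\le T}=G$ for all $T>0$. The elements of $\cS=\bigcap_{T>0}\overline{\A_{\le T}}$ are called \textbf{small-time approximately reachable}.
\end{defi}

We take the closure before the intersection, as in \cite{BP26}. The opposite order is used in \cite{AKP}; both give $G$ for a small-time controllable system.

\subsection{Good Lie brackets}
The following terminology comes from \cite{Ag,AKP}.
\begin{defi}
A \textbf{good Lie bracket} is an element $X\in\g$ such that $e^{\R X}\subset\cS$.
\end{defi}

Set $\li=\Lie\{b_1,\dots,b_k\}$ and $\fa=\Lie\{a,b_1,\dots,b_k\}$. The system is \emph{bracket generating} if $\fa=\g$. Call a linear map \emph{elliptic} if it is semisimple with purely imaginary spectrum. Two ideals of $\fa$ will describe the good Lie brackets:
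\begin{itemize}
\item $\fa_0$, the ideal generated by $b_1,\dots,b_k$;
\item $\ii$, the smallest ideal such that $\ad_b$ is elliptic on $\fa/\ii$ for every $b\in\li$.
\end{itemize}
The second exists because its defining property is stable under intersection. Ideals of this kind govern the Mautner phenomenon in representation theory \cite{Mo}. Let $L$, $G_0$, $I$ be the connected subgroups with Lie algebras $\li$, $\fa_0$, $\ii$. Since $L$ normalises $I$, the set $IL$ is a group.

\begin{defi}
System \eqref{eq:sys} is \textbf{confining} if $\conv(\Ad_La)+\li$ contains an element with positive definite quadratic part.
\end{defi}
This holds as soon as $\bar a+\sum u_i\bar b_i$ is positive definite for one $u\in\R^k$. In particular, when the drift is a system of harmonic oscillators with positive definite energy, the $b_i$ are arbitrary.

\subsection{Small-time controllability results on $Sp_{2d}\ltimes H_d$}
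Agrachev, Kazandjian and Pozzoli \cite[Theorem 1]{AKP} proved that the isotropic oscillator
\begin{equation}\label{eq:AKP}
\frac{|p|^2}2+u_0\frac{|q|^2}2+\sum_{j=1}^du_jq_j+r\one
\end{equation}
is small-time controllable on $SL_2\ltimes H_d$, and on $SL_2$ when only $u_0$ is used. Here $\sll_2=\Span\{|p|^2,|q|^2,q\cdot p\}$. These systems are confining. Our main result decides the question for every confining system.

\begin{theorem}\label{thm:main}
Assume that system \eqref{eq:sys} is confining.
\begin{enumerate}
\item[(i)] It is small-time controllable if and only if it is bracket generating and $IL$ is dense in $G$.
\item[(ii)] If $\one\in\li$, then $\cS=\overline{IL}$. Hence the good Lie brackets are exactly the elements of the Lie algebra of $\overline{IL}$.
\end{enumerate}
\end{theorem}

For instance, if $\g$ is simple and noncompact, a confining bracket generating system is small-time controllable exactly when some $\ad_b$, $b\in\li$, is not elliptic.

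When the controls are potentials, confinement is not needed. The next theorem allows unstable potentials and constant magnetic fields.

\begin{theorem}\label{thm:mech}
Assume that $\partial_p^2a$ is positive definite and that $b_1,\dots,b_k$ depend only on $q$. Assume also that $\one\in\li$, or that the ideal $\fa_0$ is generated by those $b_i$ that are quadratic forms. Then $G_0\subset\cS$ and
\[
\A_T=G_0\,e^{Ta}\qquad\text{for every }T>0 .
\]
\end{theorem}

Each of the two theorems contains \cite[Theorem 1]{AKP}, and shows that the control $r$ in \eqref{eq:AKP} can be removed. We single out three explicit criteria.

\begin{cor}\label{cor}
\begin{enumerate}
\item[(a)] Let $\g=\fj$ or $\g=\spp_{2d}$, and assume $\bar a\ge0$. System \eqref{eq:sys} is small-time controllable if and only if it is bracket generating and no positive definite quadratic form commutes with all of $\bar b_1,\dots,\bar b_k$.
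\item[(b)] Let $\g=\sll_2\ltimes\fh_d$, with $a,b_i\in\g$ arbitrary. System \eqref{eq:sys} is small-time controllable if and only if it is bracket generating, $\bar a+\bar\li$ contains a (positive or negative) definite form, and $\bar\li$ contains a nonzero form that is not definite.
\item[(c)] Let $G=J$, $k=1$ and
\[
a=\tfrac12|p|^2+\tfrac12\langle B_0q,q\rangle+w\cdot q,\qquad b_1=\tfrac12\langle B_1q,q\rangle,
\]
with $B_0,B_1$ symmetric. Suppose that $B_1\ne0$, that only scalar matrices commute with both $B_0$ and $B_1$, and that no $q$ satisfies $B_0q+w=B_1q=0$. Then $\A_T=J$ for every $T>0$. If one of these three conditions fails, the system is not bracket generating.
\end{enumerate}
\end{cor}

An example for (c) is a chain of springs whose first mass is subject to a constant force and to a tunable trap:
\begin{equation}\label{eq:chain}
\frac{|p|^2}2+\frac12\sum_{j=1}^{d-1}(q_{j+1}-q_j)^2+q_1+u(t)\frac{q_1^2}2 .
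\end{equation}
Indeed, the first basis vector spans the range of $B_1$ and is cyclic for $B_0$, and the uncontrolled potential has no critical point. So one input controls a group of dimension $(d+1)(2d+1)$ in any time, whereas \eqref{eq:AKP} uses $d+2$ inputs for a group of dimension $2d+4$.

Positivity cannot be dropped from either theorem, even when the drift is periodic: see Section \ref{sec:counter}. We do not estimate the size of the controls.

Let us compare with earlier work. With no restriction on time, positive definiteness and the rank condition give controllability by recurrence \cite{JS,GSKB}, and the controllable systems on $SL_2$ are classified in \cite{WLZT}. Squeezing the individual modes is known to accelerate a class of quadratic Hamiltonians \cite{ABBCR}. Beauchard and Pozzoli \cite[Theorem 1.13]{BP26} recently gave a general sufficient condition for small-time controllability. One of its hypotheses is that quadratic brackets such as $\ad_{b_i}^2a$ are good.

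The main difficulty here is to prove a property of that type. Conjugating the drift produces nonnegative Hamiltonians, which can at first be followed only forwards. We reverse them with fast closed trajectories, in the presence of several frequencies and of modes that are not directly controlled.

\subsection{Consequences for the Schr\"odinger equation}
Let $\hat f$ be the Weyl quantisation of $f\in\fj$, and consider
\begin{equation}\label{eq:schro}
i\partial_t\psi=\Big(\hat a+\sum_{j=1}^ku_j(t)\hat b_j\Big)\psi,\qquad\psi(0)=\psi_0\in L^2(\R^d,\C).
\end{equation}
Take $G=J$ to be the double cover. It has a strongly continuous unitary representation $U$ with $U(e^f)=e^{i\hat f}$ \cite[Chapters 1 and 4]{Fo}, whose values are the Gaussian unitaries. States are considered up to a phase, so we add $\one$ to the $b_j$ when forming $L$, $I$ and $G_0$. A state is \emph{small-time approximately reachable} from $\psi_0$ if it is a limit of states reached, up to phases, at times tending to $0$.

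\begin{theorem}\label{thm:schro}
If the system is confining, the set of states that are small-time approximately reachable from $\psi_0$ is the closure of $U(IL)\psi_0$. If $\partial_p^2a$ is positive definite and the $b_j$ depend only on $q$, the set of states reached at any time $T>0$ is, up to phases, $e^{-iT\hat a}U(G_0)\psi_0$. Under the three conditions of Corollary \ref{cor}(c), for each $T>0$ every Gaussian unitary, phase included, is the time-$T$ propagator of \eqref{eq:schro} for some control.
\end{theorem}

For the Hamiltonian \eqref{eq:AKP}, small-time reachability results were obtained in \cite{BP24,AKP}.

\subsection{Consequences for the Liouville equation}
For $1\le s<\infty$, consider
\begin{equation}\label{eq:liou}
\partial_t\rho+\Big[a+\sum_{j=1}^ku_j(t)b_j,\rho\Big]=0,\qquad\rho(0)=\rho_0\in L^s(\R^{2d}).
\end{equation}
The group $J$ acts on $L^s$ by $V(e^f)\rho=\rho\circ\phi_f^1$. Constants act trivially, and we again add $\one$ to the $b_j$.

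\begin{theorem}\label{thm:liou}
If the system is confining, the set of densities that are small-time approximately reachable from $\rho_0$ in $L^s$ is the closure of $V(IL)\rho_0$. If $\partial_p^2a$ is positive definite and the $b_j$ depend only on $q$, the set of densities reached at any time $T>0$ is $V(e^{-Ta}G_0)\rho_0$.
\end{theorem}

Thus the chain \eqref{eq:chain} steers $\rho_0$ exactly to $\rho_0\circ\Phi$, for every affine symplectic map $\Phi$ and in every time. For Liouville equations with non-quadratic potentials, see \cite{KPS}.

\medskip
Section \ref{sec:comp} collects general facts and bounds $\cS$ from above. Section \ref{sec:lens} contains the reversal argument. Sections \ref{sec:main}--\ref{sec:pde} prove the results above, in the order in which they were stated.

\section{Compatible elements on Lie groups}\label{sec:comp}
We use the following accessibility results \cite{JS,AS}. For a family of left-invariant fields that generates the Lie algebra of a connected Lie group, the set reached in time at most $T>0$ has nonempty interior. For system \eqref{eq:sys} and $T>0$, the set $\A_Te^{-Ta}$ is contained in $G_0$ and has nonempty interior in it. We also use that, in a topological group, the product of a nonempty open set and a dense set is the whole group.

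For $g\in J$ let $\tau(g)=\inf\{T\ge0:g\in\overline{\A_{\le T}}\}\in[0,\infty]$. This function is lower semicontinuous, $\tau(gg')\le\tau(g)+\tau(g')$, and $\cS=\{\tau=0\}$. Put
\begin{gather*}
\cC=\{X\in\fj:\tau(e^{tX})\le t\ \ \forall t\ge0\},\qquad \cW=\{X\in\fj:\tau(e^{tX})=0\ \ \forall t\ge0\},\\
\cS^\times=\cS\cap\cS^{-1},\qquad\fs=\cW\cap(-\cW).
\end{gather*}
Thus $\fs$ is the set of good Lie brackets. The next lemma is the usual saturation technique; compare \cite{JK,Ag} and \cite[Theorem 4]{AKP}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] $\cS^\times$ is a closed subgroup of $G$ that contains $L$, and its Lie algebra is $\fs$.
\item[(b)] $\cC$ is convex and contains $a$ and $\cW$. The set $\cW$ is a convex cone, and $\cC+\cW\subset\cC$. Both sets are invariant under $\Ad_{\cS^\times}$.
\item[(c)] If $X_n\in\cC$, $\e_n\to0^+$ and $\e_nX_n\to X$, then $X\in\cW$.
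\item[(d)] If the system is bracket generating and $\cS=G$, then it is small-time controllable.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $\cS$ is a closed semigroup and contains $e^{vb_i}=\lim_{t\to0^+}e^{t(a+vb_i/t)}$. This gives (a). Part (b) follows from the properties of $\tau$ and from $e^{X+Y}=\lim(e^{X/n}e^{Y/n})^n$. For (c), note that $\tau(e^{t\e_nX_n})\le t\e_n$. In (d), $\A_{\le T}$ is dense and has nonempty interior, so $\A_{\le2T}=G$.
\end{proof}

Let $\fm$ be the largest linear subspace of $\fs$ such that $[\cC,\fm]\subset\fm$. It is normalised by $\fs$ and by $\fa$.

\begin{lemma}\label{lem:affine}
If $\one\in\fs$, then $\fs\cap\fh_d\subset\fm$.
\end{lemma}
\begin{proof}
Let $f\in\fs\cap\fh_d$ and $C\in\cC$. Up to a constant, $\Ad_{e^{vf}}C$ equals $C+v[f,C]$, which therefore lies in $\cC$ for all $v\in\R$. Letting $v\to\pm\infty$ in Lemma \ref{lem:basic}(c) gives $[f,C]\in\fs\cap\fh_d$.
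\end{proof}

The upper bound on $\cS$ needs no positivity. It is the finite speed argument known for compact groups \cite{KBG,AC}.

\begin{prop}\label{prop:upper}
The group $\Ad_L$ is bounded on $\fa/\ii$. Given a left-invariant Riemannian distance on $J$, there is $c>0$ such that every $g\in\A_T$ lies in $\eta\,IL$ for some $\eta$ with $\mathrm{dist}(\eta,\mathrm{id})\le cT$. In particular $\cS\subset\overline{IL}$.
\end{prop}
\begin{proof}
The image of $\li$ in $\mathfrak{gl}(\fa/\ii)$ consists of elliptic maps, so $-\mathrm{tr}(XY)$ is an invariant scalar product on it. It is thus the sum of its centre and of a compact semisimple algebra. The centre generates a bounded group, since it is spanned by commuting elliptic maps. The semisimple part generates a compact group, by Weyl's theorem. This proves the first claim.

Let $\dot l=l\sum u_ib_i$ with $l(0)=\mathrm{id}$. Then $\chi=gl^{-1}$ solves $\dot\chi=\chi\Ad_la$. Write $\Ad_{l(t)}a=X(t)+Y(t)$, with $Y(t)\in\ii$ and $X(t)$ in a fixed complement of $\ii$ in $\fa$. By the first claim, $|X(t)|\le c$ independently of the control. Let $\dot\eta=\eta X$ with $\eta(0)=\mathrm{id}$. The curve $\chi\eta^{-1}$ has left logarithmic derivative $\Ad_\eta Y\in\ii$, so it stays in $I$. Hence $g\in I\eta L=\eta IL$.
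\end{proof}

\section{Reversing a lens}\label{sec:lens}
In this section $(x,\xi,y)$ are affine symplectic coordinates on $\R^{2d}$: the $x\in\R^{d'}$ are positions, $1\le d'\le d$, the $\xi\in\R^{d'}$ are the conjugate momenta, and $y$ collects the remaining pairs. We call \emph{lens} a positive definite quadratic form $N(x)$. Every affine symplectic change of coordinates is induced by an element of $J$.

\begin{prop}\label{prop:lens}
Suppose that $\partial_\xi^2A$ is positive definite for some $A\in\cC$. Then every lens $N(x)$ that belongs to $\cW$ belongs to $\fm$.
\end{prop}

\subsection{A normal form}
If $N$ is a lens, $A\in\fj$ and $\partial^2_\xi A>0$, then
\begin{equation}\label{eq:kick}
\Ad_{e^{vN}}A=A(x,\xi-v\nabla N,y)=A+v[N,A]+v^2N',
\end{equation}
where $N'=\frac12\ad_N^2A=\frac12\langle\partial_\xi^2A\,\nabla N,\nabla N\rangle$ is again a lens. With $A$ fixed, we can iterate and form $N'',N''',\dots$

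Set $\alpha=|\xi|^2/2$, $\beta=|x|^2/2$ and $\gamma=x\cdot\xi$. Give $x$, $y$, $\xi$ the weights $1$, $0$, $-1$. Then $\fj=\bigoplus_{j=-2}^2\fj_j$, and $\ad_\gamma$ is multiplication by $j$ on $\fj_j$. We write $A_j$ for the component of $A$ in $\fj_j$.

\begin{lemma}\label{lem:normal}
After an affine symplectic change of coordinates, in which the new $x$ is a linear function of the old $x$, the variables split into blocks $x=(x^1,\dots,x^n)$, $\xi=(\xi^1,\dots,\xi^n)$ such that
\[
N=\sum_{i=1}^n\lambda_i\beta_i,\qquad A=\alpha+\langle\Gamma x,\xi\rangle+P(y)+A_1+A_2 .
\]
Here $\beta_i=|x^i|^2/2$, $\lambda_1>\dots>\lambda_n>0$, $\Gamma$ is skew-symmetric and $P$ is a polynomial. Moreover,
\begin{equation}\label{eq:span}
\Span\{N',N'',\dots\}=\Span\{\beta_1,\dots,\beta_n\}.
\end{equation}
\end{lemma}
\begin{proof}
A linear change of $x$, with the dual change of $\xi$, gives $A_{-2}=\alpha$. An orthogonal one then diagonalises $N$. The map $\ad_\alpha=\xi\cdot\partial_x$ sends $\fj_1$ onto $\fj_{-1}$, and $\fj_2$ onto the forms $\langle Sx,\xi\rangle$ with $S$ symmetric. So a suitable $\Ad_{e^Y}$ with $Y\in\fj_1$ removes $A_{-1}$, and another one with $Y\in\fj_2$ removes the symmetric part of the term bilinear in $x,\xi$. Both fix every function of $x$.

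The $m$-th iterate of $N$ is now $\sum_i\lambda_i^{2^m}\beta_i$. Dividing by $\lambda_1^{2^m}$ and letting $m\to\infty$ shows that $\beta_1$ is in the span of the iterates. Subtracting the multiples of $\beta_1$ and repeating gives \eqref{eq:span}.
\end{proof}

\subsection{Fast closed trajectories}
We shall invert a pulse by deleting it from a closed sequence of pulses. This idea goes back to Mielnik's evolution loops \cite{Mi}. Our loop is only approximately closed, and the rescaling magnifies its error. We cancel the harmful part of the error by averaging over a cyclic group, as in dynamical decoupling \cite{VK}.

\begin{lemma}\label{lem:loop}
Under the assumption of Proposition \ref{prop:lens}, every lens $N(x)\in\cW$ belongs to $\fs$.
\end{lemma}
\begin{proof}
Use the coordinates of Lemma \ref{lem:normal}, and put $\alpha_i=|\xi^i|^2/2$.

\emph{Step 1: the limit system.} By \eqref{eq:span}, applied with $\alpha$ in place of $A$, the algebra $\Lie\{\alpha,N\}$ contains each $\beta_i$. It then contains $[\alpha,\beta_i]=x^i\cdot\xi^i$ and $[\alpha,x^i\cdot\xi^i]=2\alpha_i$. So it is the direct sum of the $n$ copies of $\sll_2$ spanned by these elements. Let $K\subset J$ be the corresponding connected Lie group. Let $\Sigma\subset K$ be the semigroup generated by $e^{t\alpha}$ and $e^{tN}$, $t\ge0$.

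For $s>0$, the element $\alpha+sN$ is the sum of the commuting elements $\alpha_i+s\lambda_i\beta_i$. Each generates a circle, because $J$ is a finite cover. Thus $t\mapsto e^{t(\alpha+sN)}$ is recurrent. It lies in $\overline\Sigma$ for $t\ge0$, hence for all $t\in\R$. Letting $s\to0$, and $s\to\infty$ with $st$ fixed, we get $e^{\R\alpha},e^{\R N}\subset\overline\Sigma$. So $\Sigma$ is dense in $K$. It has nonempty interior, so $\Sigma=K$.

\emph{Step 2: a rotation of finite order.} Let $\mathcal V$ be the span of the products of a coordinate of $(x^i,\xi^i)$ with a coordinate of $(x^j,\xi^j)$, for $i\ne j$. It is $\Ad_K$-invariant. The term $P(y)$ and the angular momenta given by the diagonal blocks of $\Gamma$ commute with all $\alpha_i,\beta_i$. Therefore
\[
A_0\in A_*+\mathcal V,\qquad\text{where $A_*\in\fj_0$ is fixed by }\Ad_K .
\]
Put $\theta_j=2\pi j/(2n+1)$ and $h=\exp\sum_{j=1}^n\theta_j(\alpha_j+\beta_j)\in K$. This element has a finite order $\nu$. The eigenvalues of $\Ad_h$ on $\mathcal V$ have arguments $\pm\theta_i\pm\theta_j$ with $i\neq j$, so none equals $1$. Hence
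\begin{equation}\label{eq:avg}
\sum_{j=0}^{\nu-1}\Ad_h^j=0\quad\text{on }\mathcal V .
\end{equation}
By Step 1 we have $e^{-N}h\in\Sigma$, so
\begin{equation}\label{eq:word}
h=e^{s_1N}e^{t_1\alpha}\cdots e^{s_mN}e^{t_m\alpha},\qquad s_j,t_j\ge0,\quad s_1\ge1 .
\end{equation}
Let $T=\sum t_j$.

\emph{Step 3: rescaling.} Let $D_\e=e^{(\log\e)\gamma}$, so that $\Ad_{D_\e}=\e^j$ on $\fj_j$. Since $A_{-1}=0$,
\begin{equation}\label{eq:scale}
A^\e:=\e^2\Ad_{D_\e}A=\alpha+\e^2A_0+O(\e^3).
\end{equation}
Define $h_\e$ by replacing $\alpha$ with $A^\e$ in \eqref{eq:word}. Variation of constants gives
\[
e^{tA^\e}=\exp\Big(\e^2\int_0^t\Ad_{e^{s\alpha}}A_0\,ds+O(\e^3)\Big)e^{t\alpha}.
\]
Moving the error factors to the left conjugates them by elements of $K$. Thus, for some $Y\in\mathcal V$,
\[
h_\e=\exp\big(\e^2(TA_*+Y)+O(\e^3)\big)\,h .
\]
By \eqref{eq:avg} and $h^\nu=\mathrm{id}$, it follows that $h_\e^\nu=\exp(\e^2\nu TA_*+O(\e^3))$. The map $\Ad_{D_\e}^{-1}$ fixes $A_*$ and has norm $O(\e^{-2})$. Therefore
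\[
g_\e:=D_\e^{-1}h_\e^\nu D_\e=\exp\big(\e^2\nu TA_*+O(\e)\big)\longrightarrow\mathrm{id}\qquad(\e\to0^+).
\]
On the other hand,
\[
g_\e=\big(e^{\e^{-2}s_1N}e^{\e^2t_1A}\cdots e^{\e^{-2}s_mN}e^{\e^2t_mA}\big)^\nu .
\]
Fix $s>0$. When $\e^{-2}\ge s$, the factor $e^{-sN}$ in $e^{-sN}g_\e$ is absorbed by the first exponential, and all coefficients stay nonnegative. Since $N\in\cW$ and $A\in\cC$, we obtain $\tau(e^{-sN}g_\e)\le\e^2\nu T$. Lower semicontinuity yields $\tau(e^{-sN})=0$.
\end{proof}

\subsection{Conclusion of the proof of Proposition \ref{prop:lens}}
Consider
\[
\fn=\{X\in\fs:[X,\cC]\subset\fs\}.
\]
This subspace is $\Ad_{\cS^\times}$-invariant, so it is an ideal of $\fs$. The term $\fp$ at which the derived series of $\fn$ stabilises is also an ideal of $\fs$, and $\fp=[\fp,\fp]$. For $C\in\cC$, the Jacobi identity gives
\[
[C,\fp]\subset[[C,\fp],\fp]\subset[\fs,\fp]\subset\fp .
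\]
So $\fp\subset\fm$, and it suffices to prove $N\in\fp$.

We first show that every lens $N(x)\in\cW$ lies in $\fn$. By Lemma \ref{lem:loop}, $N\in\fs$. So \eqref{eq:kick} belongs to $\cC$ for all $v$, and $N'\in\cW$ by Lemma \ref{lem:basic}(c). Lemma \ref{lem:loop} now gives $N'\in\fs$. Hence $A+v[N,A]\in\cC$ for all $v\in\R$, and $[N,A]\in\fs$ (this last step is as in \cite[Proposition 2.5]{BP26}). For any $C\in\cC$, the same argument applies to $(1-\delta)A+\delta C$ with $\delta>0$ small. Thus $[N,C]\in\fs$, and $N\in\fn$.

It follows that all of $N,N',N'',\dots$ lie in $\fn$. In the coordinates of Lemma \ref{lem:normal}, \eqref{eq:span} gives $\beta\in\fn$. Since $\Gamma$ is skew-symmetric, $\gamma=[A,\beta]\in\fs$. Then $D_\e\in\cS^\times$, and \eqref{eq:scale} shows that $\alpha\in\cW$. The element $\alpha+\beta\in\cW$ generates a circle, so it lies in $\fs$, and so does $\alpha$.

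The simple algebra $\Span\{\alpha,\beta,\gamma\}$ is thus contained in $\fs$ and meets the ideal $\fn$ nontrivially. So it is contained in $\fn$, and then in $\fp$. Finally, $2N=[\gamma,N]\in\fp$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
By confinement and Lemma \ref{lem:basic}, there is $A\in\cC\cap\fa$ with $\bar A$ positive definite. We fix it, and write $\bar A(z)=\langle z,z\rangle_A$.

\subsection{Escape directions}
Let $b\in\fj$. Suppose that $\e_n\to0^+$ and that the affine maps $\e_n\phi_b^{v_n}$ converge to a nonzero affine map $\Psi$, with linear part $\Pi$. We then call
\begin{equation}\label{eq:escape}
N=\bar A\circ\Psi=\lim_{n\to\infty}\e_n^2\Ad_{e^{v_nb}}A
\end{equation}
an \emph{escape direction} of $b$. One exists whenever the flow of $b$ is unbounded as a family of affine maps. If $b\in\fs$, then $N\in\cW$.

Put $N^\circ=N-\min N$. If $\Pi=0$, then $N^\circ=0$ and $\min N>0$. If $\Pi\ne0$, then $N^\circ$ is a lens in suitable coordinates. Indeed, the Poisson brackets of the components of $\e_n\phi_b^{v_n}$ are $O(\e_n^2)$, so the components of $\Pi$ commute. A basis $x$ of their span extends to symplectic coordinates. Then $N$ is a polynomial in $x$ with positive definite quadratic part, and it remains to translate $x$.

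\begin{prop}\label{prop:ideal}
We have $\ii\subset\fm$, and hence $\cS=\overline{IL}$, under either of the following assumptions:
\begin{enumerate}
\item[(P1)] $\one\in\fs$;
\item[(P2)] $\min N=0$ for every escape direction $N$ of every element of $\fs$.
\end{enumerate}
\end{prop}
\begin{proof}
Under either assumption, every escape direction $N$ of an element of $\fs$ satisfies $N^\circ\in\cW$. Since $\bar A$ is positive definite, Proposition \ref{prop:lens} gives
\begin{equation}\label{eq:Nm}
N^\circ\in\fm .
\end{equation}
We shall prove that \emph{every $b\in\fs$ is congruent modulo $\fm$ to an element with bounded flow}. This suffices. It implies that, for $b\in\li$, the map $\ad_b$ is elliptic on $(\fa+\fm)/\fm\simeq\fa/(\fa\cap\fm)$. Hence $\ii\subset\fm$ and $\overline{IL}\subset\cS$, and Proposition \ref{prop:upper} gives equality.

\emph{Step 1: choice of a representative.} Call a subspace $E\subset\R^{2d}$ invariant if $M_CE\subset E$ for all $C\in\cC$. Let $\omega$ be the symplectic form. Since $|\omega(z,M_Az)|=2\bar A(z)$, the form $\omega$ is nondegenerate on every invariant subspace $E$. So $\R^{2d}=E\oplus E^\omega$, and the symplectic complement $E^\omega$ is invariant too.

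Among the elements of $\fm$ that are bounded below, choose $X$ (possibly $0$) so that the kernel $E$ of the nonnegative form $\bar X$ has minimal dimension. For $C\in\cC$ and $t\in\R$, the element $X+\Ad_{e^{tC}}X\in\fm$ is bounded below, and its quadratic part has kernel $E\cap e^{-tM_C}E$. Thus $E$ is invariant.

In coordinates centred at a minimum of $X$, the flow of $X$ is linear. It is the identity on $E$, and it preserves the definite form $\bar X$ on $E^\omega$. So it is bounded, and $\ad_X$ is semisimple. Consequently $\fs=(\fs\cap\ker\ad_X)\oplus[X,\fs]$, where $[X,\fs]\subset\fm$. Changing $b$ modulo $\fm$, we may assume $[X,b]=0$. With $B=M_b$, the maps $e^{vB}$ then preserve $\bar X$, and so
\begin{equation}\label{eq:bdd}
e^{vB}\text{ is bounded on }E^\omega,\text{ uniformly in }v\in\R .
\end{equation}
The space $F=\{\vec f(0):f\in\fm\cap\fh_d\}$ is also invariant. Subtracting from $b$ an element of $\fm\cap\fh_d$ does not change $B$. We may therefore assume both \eqref{eq:bdd} and $\vec b(0)\in F^\omega$.

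\emph{Step 2: every escape direction of $b$ has $\Pi=0$.} By \eqref{eq:bdd}, $\Pi$ vanishes on $E^\omega$. By \eqref{eq:Nm}, $X+N^\circ$ is an element of $\fm$ that is bounded below. Its quadratic part has kernel $E\cap\ker\Pi$. By minimality, $\Pi$ vanishes on $E$ as well.

Under (P2), it follows that $b$ has no escape direction, so its flow is bounded. From now on we assume (P1).

\emph{Step 3: translations.} Let $\sigma\ge0$ be the largest real part of an eigenvalue of the traceless matrix $B$. Let $\kappa+1$ be the largest size of a Jordan block with that real part. Then $\|e^{vB}\|$ is comparable to $v^\kappa e^{\sigma v}$ as $v\to+\infty$. The Fitting decomposition of $B$ on $F^\omega$ gives $\vec b(0)=w_0+Bw_1$, where $w_0\in F^\omega$ lies in the generalised kernel of $B$. We have $\phi_b^v(z)=e^{vB}z+\phi_b^v(0)$, with
\begin{equation}\label{eq:flow}
\phi_b^v(0)=(e^{vB}-\Id)w_1+\sum_{j\ge0}\frac{v^{j+1}}{(j+1)!}B^jw_0,
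\end{equation}
where the sum is finite.

Suppose that $\sigma=0$ and $w:=B^\kappa w_0\ne0$. Let $B=B_{\rm s}+B_{\rm n}$ be the Jordan decomposition. Then $B_{\rm s}$ is elliptic and $B_{\rm n}^{\kappa+1}=0$. Choose $v_m\to+\infty$ with $e^{v_mB_{\rm s}}\to\Id$. Along $v=v_m$ and along $v=-v_m$,
\[
v^{-\kappa}e^{vB}\to\frac{B_{\rm n}^\kappa}{\kappa!},\qquad v^{-\kappa-1}\phi_b^v(0)\to\frac w{(\kappa+1)!}.
\]
By (P1), the set $\cC$ contains the polynomial
\[
A(\phi_b^v(z))-A(\phi_b^v(0))=2\langle e^{vB}z,\phi_b^v(0)\rangle_A+O(|v|^{2\kappa}),
\]
where the remainder is measured in $\fj$. Divide by $|v|^{2\kappa+1}$. Since $2\kappa+1$ is odd, Lemma \ref{lem:basic}(c) gives $\pm f\in\cW$, where $f(z)=\langle B_{\rm n}^\kappa z,w\rangle_A$. By Lemma \ref{lem:affine}, $f\in\fm$. So $\vec f(0)\in F$, which means that $f$ vanishes on $F^\omega$. This contradicts $f(w_0)=\langle w,w\rangle_A>0$.

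Hence $\sigma>0$ or $B^\kappa w_0=0$. In both cases \eqref{eq:flow} gives $\phi_b^v(0)=O(\|e^{vB}\|)$ as $v\to+\infty$. If $\|e^{vB}\|\to\infty$, a limit point of $\phi_b^v/\|e^{vB}\|$ has $\Pi\ne0$, contrary to Step 2. So $\sigma=\kappa=0$ and $w_0=0$, and the flow of $b$ is bounded.
\end{proof}

Statement (ii) of Theorem \ref{thm:main} follows, since $\one\in\li$ implies (P1).

\subsection{Proof of the first statement of Theorem \ref{thm:main}}
Trajectories stay in the connected subgroup with Lie algebra $\fa$. Together with Proposition \ref{prop:upper}, this shows that the conditions are necessary.

Conversely, let $\fa=\g$ and $\overline{IL}=G$. By Proposition \ref{prop:ideal} and Lemma \ref{lem:basic}(d), it is enough to prove (P1) when (P2) fails. We use a variant of Mautner's argument; see \cite{Cor} for its use with length functions.

Let $\fq$ be the set of $X\in\g$ for which there is an integer $n$ such that
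\[
e^{\R X}\subset(\cU\cS^\times)^n\quad\text{for every neighbourhood $\cU$ of $\mathrm{id}$ in }G .
\]
It contains $\fs$, and it is stable under linear combinations of commuting elements. It also contains every escape direction $N$ of any $X\in\fq$. Indeed, by \eqref{eq:escape},
\[
e^{tN}=\lim_{m\to\infty}e^{v_mX}e^{t\e_m^2A}e^{-v_mX}\in\overline{(\cU\cS^\times)^{2n+1}}\subset(\cU\cS^\times)^{2n+2}.
\]

Since (P2) fails, $\fq$ contains an escape direction $N$ with $\min N>0$. We claim that $N^\circ\in\fq$. This is clear if $N^\circ=0$. Otherwise $N^\circ$ is a lens. By \eqref{eq:kick}, $(N^\circ)'$ is an escape direction of $N$, $(N^\circ)''$ is one of $(N^\circ)'$, and so on. These elements of $\fq$ commute, and \eqref{eq:span} proves the claim. It follows that $\one=(N-N^\circ)/\min N\in\fq$. Let $n$ be the corresponding integer, and let $Z=e^{\R\one}\subset G$.

Adding $\one$ to the $b_i$ changes neither $\fa$ nor $\ii$, and preserves confinement. By statement (ii) and Lemma \ref{lem:basic}(d), the enlarged system is small-time controllable. For the original system, this gives $\A_{\le T}Z=G$ for every $T>0$.

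Choose $g$ in the interior of $\A_{\le T}$, and then $\zeta\in Z$ with $g^{-1}\zeta\in\A_{\le T}$. The neighbourhood $\cU=\A_{\le T}\,g^{-1}$ of the identity satisfies $\cU\zeta\subset\A_{\le2T}$. As $\zeta$ is central,
\[
Z=Z\zeta^n\subset(\cU\zeta\,\cS^\times)^n\subset\{\tau\le2nT\}.
\]
The integer $n$ does not depend on $T$. So $Z\subset\cS$, which is (P1). \qed

\section{Proof of Theorem \ref{thm:mech}}\label{sec:mech}
\subsection{The ideal $\fa_0$ consists of good Lie brackets}
After a linear change of $q$, we may assume $\partial_p^2a=\Id$. For functions $f,h$ of $q$ we then have
\begin{equation}\label{eq:jordan}
[[a,f],h]=\nabla f\cdot\nabla h .
\end{equation}
For a symmetric matrix $B$, put $Q_B=\frac12\langle Bq,q\rangle$.

Let $b$ be any of the $b_i$ if $\one\in\li$, and any of those that are quadratic forms otherwise. In the first case, a translation of $q$ gives $b=Q_B+\ell$, with $\ell$ affine and $B\nabla\ell=0$. In the second case the same holds with $\ell=0$. Now
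\[
\lim_{v\to\infty}v^{-2}\Ad_{e^{vb}}a=\tfrac12|\nabla b|^2=Q_{B^2}+\tfrac12|\nabla\ell|^2,
\]
so $Q_{B^2}\in\cW$ in both cases. If $B\ne0$, this is a lens in coordinates $x$ on the range of $B$. Proposition \ref{prop:lens}, with $A=a$, gives $Q_{B^2}\in\fm$.

By \eqref{eq:jordan}, $[[a,Q_{B^j}],b]=2Q_{B^{j+1}}$ for $j\ge1$. So $Q_{B^j}\in\fm$ for all $j\ge2$. Being diagonalisable, $B$ is a linear combination of these powers, and $Q_B\in\fm$. If $\ell\ne0$, then $\one\in\li$, and $\ell=b-Q_B\in\fm$ by Lemma \ref{lem:affine}. Thus $b\in\fm$. Since $\fa$ normalises $\fm$, we conclude that $\fa_0\subset\fm$ and $G_0\subset\cS$.

\subsection{Conclusion of the proof of Theorem \ref{thm:mech}}
We check that $G_0$ is closed. Homogenising polynomials with an extra position variable identifies $Sp_{2d}\ltimes H_d$ with the stabiliser of a nonzero vector in $Sp_{2d+2}$. Functions of $q$ become matrices of square zero. So $\fa_0$ is generated by the nilpotent matrices $\Ad_{e^{ta}}b_i$, $t\in\R$. A Lie algebra generated by nilpotent matrices is algebraic \cite[\S7]{Bo}. Its connected group is therefore closed, and the same then holds in every finite cover.

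The sets $\mathcal R_T=\A_Te^{-Ta}\subset G_0$ increase with $T$, because a control can be extended by zero. Every $g\in G_0\subset\cS$ is a limit of points $g_n\in\A_{t_n}$ with $t_n\to0$, hence also of the points $g_ne^{-t_na}$. So each $\mathcal R_T$, $T>0$, is dense in $G_0$. It also has nonempty interior in $G_0$. Therefore
\[
\mathcal R_{2T}=\mathcal R_T\,\big(e^{Ta}\mathcal R_Te^{-Ta}\big)=G_0,
\]
which proves the theorem. \qed

\subsection{Positivity cannot be omitted}\label{sec:counter}
On $Sp_4$, take
\[
a=\tfrac12(p_1^2+q_1^2)-\tfrac12(p_2^2+4q_2^2),\qquad b_1=q_1q_2 .
\]
On $\Span\{q_1q_2,q_1p_2,p_1q_2,p_1p_2\}$, the map $\ad_a$ has the simple eigenvalues $\pm i,\pm3i$, and $b_1$ is a cyclic vector. This space generates $\spp_4$. As $\ad_{b_1}$ is nilpotent and nonzero, $\fa=\fa_0=\ii=\spp_4$. The drift is periodic, so the system is controllable \cite{JS}.

However, along the Hamiltonian flow of $a+ub_1$,
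\[
\frac d{dt}(q_1p_1-q_2p_2)=|\dot q|^2-q_1^2-4q_2^2 .
\]
If the flow at time $T$ is $-\Id$, a solution with $q(0)=0\ne p(0)$ has $q(T)=0$. Then $\int_0^T|\dot q|^2\le4\int_0^T|q|^2$, and Wirtinger's inequality forces $T\ge\pi/2$. So the system is not small-time controllable.

\section{Proof of Corollary \ref{cor}}\label{sec:cor}
In $\spp_{2d}$, $\fj$ and $\sll_2\ltimes\fh_d$, every proper ideal is contained in $\fh_d$. Indeed, any other ideal projects onto the simple factor. In the last two algebras, its brackets with $\fh_d$ then generate $\fh_d$. In (a) and (b) we may assume $\fa=\g$.

\medskip\noindent\emph{Proof of (a).} Let $E$ be the common kernel of the quadratic parts of $\Ad_la$, $l\in L$. It is invariant under each $M_{b_i}$ and is annihilated by $M_a$. Since $\spp_{2d}$ acts irreducibly, $E=0$ or $E=\R^{2d}$. In the first case, a finite convex combination of these nonnegative forms is positive definite. In the second, $\bar a=0$ and $\bar\li=\spp_{2d}$. So the system is confining.

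If the $\bar b_i$ commute with a positive definite form, then $\ii\subset\fh_d$. The image of $IL$ in $Sp_{2d}$ is then relatively compact, so $IL$ is not dense. Conversely, if $IL$ is not dense, then $\ii\subset\fh_d$. By Proposition \ref{prop:upper}, $\Ad_L$ is bounded on $\spp_{2d}$, so the image of $L$ in $Sp_{2d}$ is relatively compact. Averaging over its closure gives an invariant positive definite form. Theorem \ref{thm:main}(i) concludes. \qed

\medskip\noindent\emph{Proof of (b).} Suppose that the conditions hold. Replacing $a$ with $-a$ replaces $\A_T$ with $\A_T^{-1}$, so we may assume that the system is confining. A nonzero form in $\sll_2$ that is not definite is not elliptic. Hence $\ii\not\subset\fh_d$, so $\ii=\g$, and Theorem \ref{thm:main}(i) applies.

Conversely, let the system be small-time controllable. If all nonzero forms in $\bar\li$ were definite, we would have $\dim\bar\li\le1$ and $\ii\subset\fh_d$. The image of $IL$ in $SL_2$ would be relatively compact, contradicting Proposition \ref{prop:upper}. This proves the last condition. Up to conjugation, $\bar\li$ therefore contains $|q|^2$ or equals $\R\,q\cdot p$.

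Suppose $|q|^2\in\bar\li$. By the rank condition, some element of $\bar a+\bar\li$ has a nonzero coefficient of $|p|^2$. Adding a suitable multiple of $|q|^2$ makes it definite.

Suppose $\bar\li=\R\,q\cdot p$, and write $\bar a\in\mu|p|^2-\nu|q|^2+\bar\li$. If $\mu\nu<0$ we have a definite form. Otherwise $[\bar a,q\cdot p]=2\mu|p|^2+2\nu|q|^2$ does not change sign. Then $q\cdot p$ is monotone, in a fixed direction, along the linear part of every controlled flow. This excludes controllability, as in \cite[Theorem III.5]{WLZT}. \qed

\medskip\noindent\emph{Proof of (c).} If $B_1=0$, then $\dim\fa=1$. If a non-scalar matrix $C$ commutes with $B_0,B_1$, then $\mathrm{diag}(C,C)$ commutes with $M_f$ for all $f\in\fa$. If $B_0q+w=B_1q=0$, then $(q,0)$ is a critical point of all $f\in\fa$. In each case $\fa\ne\fj$.

Assume now the three conditions. Let $\mathcal J$ be the space of symmetric matrices $B$ with $Q_B\in\bar\fa$. It contains $B_1$ and, by \eqref{eq:jordan}, it is closed under $(B,C)\mapsto BC+CB$. Let $P$ be the orthogonal projection onto the sum of the ranges of its elements. For a basis $(C_j)$ of $\mathcal J$, the matrix $P$ is a polynomial without constant term in $\sum C_j^2$. So $P\in\mathcal J$, and $\gamma=[\bar a,Q_P]=\langle Pq,p\rangle\in\bar\fa$.

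The components of $\bar a$ in the eigenspaces of $\ad_\gamma$ thus lie in $\bar\fa$. The eigenvalue $1$ gives
\[
(\Id-P)B_0P+PB_0(\Id-P)\in\mathcal J .
\]
The range of this matrix lies in that of $P$, so $(\Id-P)B_0P=0$. Hence $P\neq0$ commutes with $B_0$ and $B_1$, and $P=\Id$. The eigenvalues $\pm2$ now give $B_0\in\mathcal J$ and $|p|^2\in\bar\fa$.

The unital associative algebra generated by $B_0,B_1$ is stable under transposition and has scalar commutant. By the bicommutant theorem, it is the full matrix algebra. So every symmetric matrix is a noncommutative polynomial in $B_0,B_1$ that is invariant under reversal of words. By Cohn's theorem \cite{Co}, a reversal-invariant polynomial in at most three variables is a Jordan polynomial. Thus $\mathcal J$ contains all symmetric matrices. The forms $Q_B$ and $|p|^2$ generate $\spp_{2d}$, so $\bar\fa=\spp_{2d}$.

The constant fields among the $\vec f$, $f\in\fa$, form an $\spp_{2d}$-invariant subspace of $\R^{2d}$. If it were zero, the $\vec f$ would form a semisimple algebra of affine vector fields. By Whitehead's lemma they would have a common zero, which the third condition excludes. So all constant fields occur, and taking brackets gives $\one\in\fa$. Therefore $\fa=\fj$. Since $b_1\notin\fh_d$, also $\fa_0=\fj$, and Theorem \ref{thm:mech} gives $\A_T=J$. \qed

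\section{Proofs of Theorems \ref{thm:schro} and \ref{thm:liou}}\label{sec:pde}
Suppose that the Hamiltonian takes the successive values $f_1,\dots,f_m$, for durations $t_1,\dots,t_m$ of sum $T$. Then $g(T)=e^{t_1f_1}\cdots e^{t_mf_m}$, and
\[
\psi(T)=e^{-it_m\hat f_m}\cdots e^{-it_1\hat f_1}\psi_0=U(g(T))^{-1}\psi_0 .
\]
The control of $\one$ only changes the global phase. The last two assertions of Theorem \ref{thm:schro} thus follow from Theorem \ref{thm:mech} and Corollary \ref{cor}(c).

Let the system be confining. By Theorem \ref{thm:main}(ii) and strong continuity, every state in the closure of $U(IL)\psi_0$ is small-time approximately reachable. Conversely, Proposition \ref{prop:upper} gives $g(T)=\eta h$, with $h\in IL$ and $\mathrm{dist}(\eta,\mathrm{id})\le cT$. Therefore
\[
\|\psi(T)-U(h^{-1})\psi_0\|=\|U(\eta^{-1})\psi_0-\psi_0\|,
\]
which tends to $0$ with $T$, uniformly in the control. This proves Theorem \ref{thm:schro}.

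The representation $V$ is isometric, because Hamiltonian flows preserve volume. It is strongly continuous, because compactly supported continuous functions are dense in $L^s$. The solution of \eqref{eq:liou} is $\rho(T)=V(g(T))^{-1}\rho_0$. The same argument, with $V$ in place of $U$, proves Theorem \ref{thm:liou}. \qed

\end{document}
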